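# The cost of integrating deep neural networks for low-dimensional PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural solvers for partial differential equations (PDEs) minimise integrals of a network. These integrals can be evaluated on a mesh adapted to the network, but with $L$ hidden layers of width $n$ in dimension $d$, the mesh may have of the order of $n^{dL}$ cells. In this work, we ask how much of this cost is necessary. We fix $d$ and $L$, take polynomial data, and consider the activations tanh, regularised ReLU and continuous piecewise linear (CPWL). We count bit operations, up to factors polynomial in $\log n$ and in the number of digits of the input and output. We show that linear functionals of the network and its derivatives cost $n^{d(L-1)+1}$ operations, and that $L^p$-type functionals cost $n^{dL}$. On polytopes, quadratic losses such as the Ritz energy also cost $n^{d(L-1)+1}$, provided that the activation is CPWL or $L=1$. Under the strong exponential time hypothesis, these exponents are optimal for ReLU, regularised ReLU and tanh wherever they exceed that of the input size. For quadratic losses of smooth networks with $d,L\ge2$, we place the exponent between $d(L-1)+1$ (conditionally) and $d(L-1)+2$.

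## 1. Introduction

Neural networks (NNs) are now a common choice of trial functions for PDEs. They are trained on the strong residual [2], on an energy [3], or on residuals tested against fixed functions [4]. In each case the loss consists of integrals of the network and its derivatives, which must be recomputed as the parameters change.

### Meshes for finite elements and NNs

In the finite element method, the number of cells is proportional to the number of unknowns. A ReLU network is also piecewise linear on a mesh. However, with $L$ hidden layers of width $n$ in dimension $d$, it can have of the order of $n^{dL}$ cells [5] for only $O(n^2)$ parameters.

Magueresse and Badia [1] brought this mesh to smooth networks. They replace the activation by a CPWL function, extract the linear regions, and place a Gaussian rule in each. Their experiments show a clear gain over Monte Carlo integration. They also observe that the gain shrinks with the dimension, and they explore cell merging and vertex formulae to reduce the cost. This raises the question studied here: does accurate integration require as much work as the mesh?

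### Numerical integration of NNs

The harm caused by inaccurate quadratures is documented in [6]. Error-driven refinement is developed in [7] and certified enclosures of norms in [8]. Shallow ReLU-type networks are integrated exactly in [9], one pair of neurons at a time. Integration is hard when the dimension or the depth may grow [10].

For verification problems, region enumeration takes time $n^{dL}$ times a polynomial in the input size, and conditional lower bounds $n^{\Omega(d)}$ and $n^{\Omega(L)}$ are proved in [11]. These results do not identify the exponent at a given dimension and depth.

The closest algorithmic work is that of Moroz and Aronov [12], building on [13]. They integrate the product of two piecewise linear functions in the plane in nearly linear time, without overlaying the two triangulations. For curved regions, the volume of a fixed semialgebraic set can be computed in time nearly linear in the number of digits [14]. We need a bound that is also polynomial in the degree and the coefficient length of the set.

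### Motivations and contributions

We allow any algorithm that reads the weights. Its cost may depend only polylogarithmically on the tolerance and on the size of the weights, so very sharp layers are admitted. Table 1 gives the resulting exponents of $n$.

| Functional | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Linear | smooth or CPWL | $d(L-1)+1$ | $d(L-1)+1$ |
| Quadratic | polytope; CPWL or $L=1$ | $d(L-1)+1$ | $d(L-1)+1$ |
| Quadratic | smooth | $d(L-1)+\min(2,d)$ | $d(L-1)+1$ |
| $L^p$-type | smooth or CPWL | $dL$ | $dL$ |

*Table 1. Each lower bound is either the exponent of the input size or conditional on the strong exponential time hypothesis (SETH). The conditional ones hold for explicit functionals on the unit cube, with ReLU as the CPWL activation.*

Thus the mesh of the last hidden layer can be avoided in the first two rows. The work needed to mesh the earlier layers cannot be avoided, and the $L^1$ norm is as expensive as the whole mesh. For example, the Ritz energy of a ReLU network with two hidden layers has exponent $3$ in dimension two and $4$ in dimension three. The corresponding meshes have exponents $4$ and $6$.

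### Outline

Sect. 2 fixes the setting, and Sect. 3 replaces the network by a piecewise polynomial. In Sect. 4 we introduce signed meshes and integrate over their curved cells. Sect. 5 treats quadratic losses and gradients, and Sect. 6 gives the lower bounds. We discuss limitations in Sect. 7. All proofs are gathered in Apdx. A.

## 2. Preliminaries

### 2.1. Neural networks

A network with $L\ge1$ hidden layers, each with at most $n$ neurons, is the scalar function $u=z^{L+1}$ on $\mathbb R^d$ defined by
$$z^1(x)=W^1x+b^1,\qquad z^{\ell+1}=W^{\ell+1}\rho(z^\ell)+b^{\ell+1}.$$
We write $\vartheta$ for its parameters. The activation $\rho$ is of one of two kinds.

- A *CPWL* activation has finitely many pieces, with rational coefficients.
- A *smooth* activation is $\tanh$, or the function $\mathrm{ReLU}_\varepsilon(t)=\frac12(t+\sqrt{t^2+4\varepsilon^2})$ of [1] with $\varepsilon>0$ rational.

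### 2.2. Abstract setting for the loss function

Let $\Omega\subset\mathbb R^d$ be a bounded semialgebraic domain defined over $\mathbb Q$, with boundary $\Gamma$. We call it a *polytope* if its closure is a finite union of simplices with rational vertices.

Fix an order $s$, with $s\le1$ in the CPWL case, and let $Du=(\partial^\alpha u)_{|\alpha|\le s}$. Let $G(x,Y)$ be a polynomial of degree at most $k$ in $Y$, where $k\ge1$, and let $p>0$ be rational. We consider
$$\mathcal J(u)=\int_\Omega G(x,Du)\,dx,\qquad \mathcal J_p(u)=\int_\Omega|G(x,Du)|^p\,dx.$$
The residual of a linear PDE against a polynomial test function has $k=1$. The functionals $\mathcal J_p$ include $L^1$ residuals and the minimal surface energy. For the homogeneous Dirichlet problem $-\Delta u=f$, the Nitsche energy and the strong loss used in [1] are
$$\mathcal E(u)=\tfrac12\|\nabla u\|_\Omega^2-\langle\partial_\nu u,u\rangle_\Gamma+\tfrac\beta2\|u\|_\Gamma^2-\langle f,u\rangle_\Omega,\qquad \mathcal R(u)=\tfrac12\|\Delta u+f\|_\Omega^2+\tfrac\beta2\|u\|_\Gamma^2.$$
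Both consist of volume and boundary terms with $k=2$.

### 2.3. Evaluation of the loss function and model of computation

The objects $d,L,\rho,\Omega,s,k,p$ are fixed. The input consists of $\vartheta$, $G$ and an integer $B\ge2+\log_2n$. All parameters and coefficients are multiples of $2^{-B}$ of modulus at most $2^B$, and $G$ has degree at most $B$ in $x$. To *compute* a functional is to output it with error at most $2^{-B}$. We count bit operations on a random access machine and write $\tilde O(N)$ for $NB^{O(1)}$.

A rational number, polynomial or semialgebraic set is *small* if its description has length $\tilde O(1)$, with polynomials written densely. A semialgebraic set is *semilinear* if its defining polynomials are affine. The letter $M$ denotes an auxiliary precision of size $\tilde O(1)$.

In a fixed number of variables, the following take polynomial time [15, 16]:

- quantifier elimination;
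- cylindrical decomposition, with a defining formula for each cell;
- resultants and squarefree parts;
- approximation and comparison of real roots.

A cylindrical decomposition adapted to given sets provides *sections*. These are pairwise disjoint graphs $y=\xi(x')$ over subsets of $\mathbb R^{d-1}$, such that membership in the sets changes along a vertical line only at a section. For semilinear sets, elimination and decomposition can be carried out within the semilinear class.

## 3. Approximation of a network by a piecewise polynomial

Let $\pi$ equal a polynomial $\pi_r$ on each interval $]t_r,t_{r+1}]$ of a finite partition of $\mathbb R$, with $t_0=-\infty$. For a point $x$ and a vector $\mathbf q$ of polynomials, let $r_j$ be the index of the interval containing $q_j(x)$, and define
$$T_x^\ell(\mathbf q)=b^{\ell+1}+\sum_jW_j^{\ell+1}\,(\pi_{r_j}\circ q_j),\tag{1}$$
where $W_j^{\ell+1}$ is the $j$-th column of $W^{\ell+1}$. Set $P_x^1=z^1$ and $P_x^{\ell+1}=T_x^\ell(P_x^\ell)$. Then $P_x=P_x^{L+1}$ is the polynomial expression, at $x$, of the network activated by $\pi$.

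**Lemma 1 (Local polynomial expression).** *One can construct in time $\tilde O(1)$ a function $\pi$ such that $|Du(x)-(DP_x)(x)|\le2^{-M}$ for almost every $x\in\Omega$. If $\rho$ is CPWL, one can take $\pi=\rho$. If $\rho$ is smooth, the bound holds on all of $\overline\Omega$, and also after one differentiation in $\vartheta$ with the indices $r_j$ frozen.*

*Proof.* See A.1.

## 4. Signed meshes and quadratures for neural networks

### 4.1. Signed decompositions

The regions where $P_x$ is constant are curved and may have many sides. Subdividing them cylindrically would raise the exponent of $n$. We instead allow cells to overlap and give them signs, in the spirit of signed formulae for the volume of a polytope [17].

Let $V$ be an abelian group. A function $\mathbb R^d\to V$ is *simple* if it is given by a partition into $\tilde O(1)$ small sets and one value on each.

**Lemma 2 (Signed decomposition).** *Let $g=g_1+\dots+g_n$ with each $g_j$ simple. Using $\tilde O(n^d)$ bit operations and group operations, one can produce $\tilde O(n^d)$ triples $(\sigma,C,v)$, with $\sigma=\pm1$, $C$ small and $v\in V$, such that for almost every $x$,*
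$$\Phi(g(x))=\sum_{(\sigma,C,v)}\sigma\,\mathbf 1_C(x)\,\Phi(v)\qquad\text{for all maps }\Phi:V\to\mathbb R.$$
*If the partitions are semilinear, so are the sets $C$.*

*Proof.* See A.2.

### 4.2. Composition by a layer

Since $\Phi$ is arbitrary, the identity survives composition with further layers.

**Proposition 1 (Signed mesh of a network).** *For $1\le\ell\le L+1$, there is a list $\tau^\ell$ of $\tilde O(n^{d(\ell-1)})$ triples $(\sigma,C,\mathbf q)$, with $C\subset\Omega$ small and $\mathbf q$ a vector of small polynomials, such that for almost every $x$ and all $\Phi$,*
$$\mathbf 1_\Omega(x)\,\Phi(P_x^\ell)=\sum_{\tau^\ell}\sigma\,\mathbf 1_C(x)\,\Phi(\mathbf q).\tag{2}$$
*The list $\tau^L$ can be built in time $\tilde O(n^{d(L-1)+1})$, and $\tau^{L+1}$ in time $\tilde O(n^{dL})$. If $\Omega$ is a polytope, and $\rho$ is CPWL or $L=1$, then $\tau^L$ has semilinear cells and affine polynomials.*

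*Proof.* See A.3.

### 4.3. Gaussian quadratures for curved cells

**Proposition 2 (Integration over one cell).** *In fixed dimension, the integral of a small polynomial over a small bounded set can be found with error $2^{-M}$ in time $\tilde O(1)$.*

*Proof.* See A.4.

The proof applies graded Gaussian rules in cylindrical coordinates, a strategy close to that of Saye [18]. Its analysis borrows from the analytic parametrisations of Yomdin [19] and the complex cells of Binyamini and Novikov [20]. Allowing a dependence on the coefficient length makes a short argument possible.

### 4.4. Analysis of the cost

**Theorem 1 (Upper bounds).** *Let $\rho$ be smooth or CPWL. Then*

*(a) $\mathcal J(u)$ can be computed in time $\tilde O(n^{d(L-1)+\min(k,d)})$;*

*(b) $\mathcal J_p(u)$ can be computed in time $\tilde O(n^{dL})$.*

*If $\Omega$ is a polytope and $d\ge2$, the same bounds with $d-1$ in place of $d$ hold for integrals over its facets, with traces taken from inside.*

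*Proof.* See A.5.

When $d=1$, boundary terms are point evaluations and cost $\tilde O(n^{\min(L,2)})$.

## 5. Quadratic losses and gradients

For $k=2$, Theorem 1 visits every pair of neurons of the last layer in every cell. With straight cells and affine preactivations, these pairs can be summed in groups.

**Proposition 3 (Summation over pairs of half-spaces).** *Let $\Delta$ be a simplex with small vertices and let $\log N=\tilde O(1)$. For $i\le N$, let $h_i$ be small affine functions, and let $f_i,f_i'$ be small polynomials with a small common denominator. Then*
$$\sum_{i,j\le N}\int_{\Delta\cap\{h_i>0\}\cap\{h_j>0\}}f_if_j'\,dx$$
*can be found with error $2^{-M}$ in time $\tilde O(N)$.*

*Proof.* See A.6.

Grouping pairs into complete bipartite blocks follows [12], and the dyadic separation is that of the fast multipole method [21]. The method works in every dimension because it suffices to separate the points where the hyperplanes cross the lines supporting the edges of $\Delta$.

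**Theorem 2 (Polynomial losses on polytopes).** *Let $\Omega$ be a polytope and $k\ge2$. Suppose that $\rho$ is CPWL or that $L=1$. Then $\mathcal J(u)$ and its analogues on facets can be computed in time $\tilde O(n^{d(L-1)+k-1})$. In particular, $\mathcal E(u)$ costs $\tilde O(n^{d(L-1)+1})$.*

*Proof.* See A.7.

For smooth networks, the same bounds cover the gradient needed in training.

**Proposition 4 (Gradient of the loss).** *If $\rho$ is smooth, the whole vector $\nabla_\vartheta\mathcal J$ can be computed within the bound of Theorem 1(a). If in addition $L=1$, $k\ge2$ and $\Omega$ is a polytope, it can be computed within the bound of Theorem 2.*

*Proof.* See A.8.

## 6. Lower bounds

SETH [22] asserts that for every $\gamma>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulae in $N$ variables cannot be decided in time $O(2^{(1-\gamma)N})$.

### 6.1. Encoding of a formula

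A layer of width $O(m)$ can extract one base-$m$ digit from each coordinate, as in the bit extraction technique of [23]. It can also tabulate any function of a linear form that takes $O(m)$ integer values. A clause, however, may involve several digits. The next lemma arranges the variables so that each clause can be read from a single linear form.

**Lemma 3 (Encoding by linear forms).** *Fix integers $\kappa,E\ge1$, a number $e\in\{0,1\}$ and $\delta>0$. There is a finite set $\mathcal F$ of linear forms on $\mathbb Z^E$, with nonnegative integer coefficients, having the following property. From a $\kappa$-CNF formula in $N$ variables one can construct, in time $m^{1+e}N^{O(1)}$,*

- *a power of two $m$ with $2^N\le m^{E+e}=O(2^{(1+\delta)N})$, and*
- *tables $A_{\lambda,j}$, for $\lambda\in\mathcal F$ and $1\le j\le m^e$, each of $O(m)$ nonnegative integers bounded by $N^{O(1)}$,*

*such that the formula is satisfiable if and only if $\sum_{\lambda\in\mathcal F}A_{\lambda,j}(\lambda(i))=0$ for some $j$ and some $i\in\{0,\dots,m-1\}^E$.*

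*Proof.* See A.9.

### 6.2. Optimality of the exponents

**Theorem 3 (Lower bounds).** *Assume SETH. Let $\Omega=\,]0,1[^d$, $\rho\in\{\mathrm{ReLU},\mathrm{ReLU}_\varepsilon,\tanh\}$ and $\gamma>0$.*

*(a) If $d(L-1)\ge2$, then $\int_\Omega u$ cannot be computed in time $\tilde O(n^{d(L-1)+1-\gamma})$. The same holds for $\mathcal E$ with $f=1$ and, when $\rho$ is smooth, for $\mathcal R$ with $f=x_1^2/2$.*

*(b) If $d\ge2$ or $L\ge3$, then $\int_\Omega|u|$ cannot be computed in time $\tilde O(n^{dL-\gamma})$.*

*The hard instances have $B=O(\log n)$.*

*Proof.* See A.10.

In the excluded cases, the corresponding upper bound is already of the order of the number of weights.

## 7. Conclusion

Under SETH, we have determined the exponent of integration for linear and $L^p$-type functionals of smooth and CPWL networks, and for quadratic losses of CPWL networks on polytopes. For quadratic losses of smooth networks, the exponent is determined when $d=1$, and on polytopes when $L=1$. When $d,L\ge2$, a gap of one remains. In particular, for these losses we beat the mesh when $d\ge3$, and we do not know whether this is possible when $d=2$.

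These are worst-case results. Typical networks have far fewer regions than the maximum [24]. The powers of $B$ hidden in our bounds are large, and the algorithms have not been implemented. We therefore make no claim that they are faster than the quadrature of [1] at practical sizes.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

If $\rho$ is CPWL and $\pi=\rho$, the indices in (1) are locally constant outside a null set. Hence $u=P_x$ near almost every $x$.

A smooth activation extends holomorphically to $|\operatorname{Im}t|\le c(1+|\operatorname{Re}t|)$ for some $c>0$, and is $O(1+|t|)$ there. Given $M'$, divide $[-2^{M'},2^{M'}]$ into $O(M')$ intervals, each of length a small fixed multiple of $1+|t|$ at its centre $t$. On each, take the Taylor polynomial of degree $O(M')$ and round its coefficients to dyadic numbers with $O(M'^2)$ digits. By Cauchy's estimates, the derivatives of order at most $s+1$ are reproduced within $2^{-M'}$. Set $\pi=0$ on the two remaining half-lines.

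On $\overline\Omega$, the preactivations and their derivatives of any fixed order in $(x,\vartheta)$ are bounded by $2^{O(B)}$. The derivatives of $\rho$ of orders $1$ to $s+2$ are bounded on $\mathbb R$. By the chain rule and induction on the layers, replacing $\rho$ by the selected pieces changes the quantities in the statement by at most $2^{O(B)-M'}$. The same induction keeps all arguments of $\pi$ inside $]-2^{M'},2^{M'}[$. It suffices to take $M'=M+O(B)$. ∎

### A.2. Proof of Lemma 2

Write $x=(x',y)$. For each $i$, compute the sections of a decomposition adapted to the partition of $g_i$ alone. This gives $\tilde O(n)$ pairs $(i,\xi)$ in total.

Fix $x'$. Order the pairs whose section is defined at $x'$ by the height $\xi(x')$, breaking ties by $i$. Let $y$ increase from $-\infty$, and update one summand at each pair. The sums just before and just after the pair $(i,\xi)$ are
$$g^-_{i,\xi}(x')=\sum_{j<i}g_j(x',\xi(x')+0)+\sum_{j\ge i}g_j(x',\xi(x')-0),$$
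$$g^+_{i,\xi}(x')=\sum_{j\le i}g_j(x',\xi(x')+0)+\sum_{j>i}g_j(x',\xi(x')-0).$$
If $x$ lies on no section, telescoping gives, for every $\Phi$,
$$\Phi(g(x))=\Phi(g(x',-\infty))+\sum_{(i,\xi)}\mathbf 1_{\{y>\xi(x')\}}\big[\Phi(g^+_{i,\xi}(x'))-\Phi(g^-_{i,\xi}(x'))\big].\tag{3}$$
Where $\xi$ is undefined, we set the indicator and the summands of $g^\pm_{i,\xi}$ to zero.

If $d=1$, then (3) is the required identity. Its terms are obtained by sorting $\tilde O(n)$ algebraic numbers and forming a running sum.

If $d\ge2$, each of the $\tilde O(n)$ functions $g(\cdot,-\infty)$ and $g^\pm_{i,\xi}$ is a sum of $n$ functions on $\mathbb R^{d-1}$. Each summand involves one partition and at most one section, so it is simple by quantifier elimination. Its nonzero values are values of some $g_j$ and are stored by reference. Finding all these partitions costs $\tilde O(n^2)$.

Apply the lemma in dimension $d-1$ to each sum and substitute in (3). The new cells are $C'\times\mathbb R$ or $\{x'\in C',\ y>\xi(x')\}$. Their number and the cost are $\tilde O(n^2+n\cdot n^{d-1})=\tilde O(n^d)$. The recursion has fixed depth, so all sets stay small, and each step preserves semilinearity. The exceptional null set does not depend on $\Phi$. ∎

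### A.3. Proof of Proposition 1

Start from $\tau^1=\{(1,\Omega,z^1)\}$. Given $\tau^\ell$, apply (2) at the point $x$ to the map $\Phi\circ T_x^\ell$:
$$\mathbf 1_\Omega(x)\Phi(P_x^{\ell+1})=\sum_{\tau^\ell}\sigma\mathbf 1_C(x)\Phi(T_x^\ell(\mathbf q)).$$
For fixed $\mathbf q$, formula (1) writes $x\mapsto T_x^\ell(\mathbf q)$ as a sum of at most $n$ simple functions, with the bias absorbed in the first. Their values lie in the group of vectors of polynomials. Lemma 2 yields triples $(\sigma',C',\mathbf q')$, and we put $(\sigma\sigma',C\cap C',\mathbf q')$ in $\tau^{\ell+1}$.

By induction on $\ell$, the polynomials at each layer are small and have a small common denominator. A group operation therefore costs $\tilde O(n)$ if $\ell<L$, and $\tilde O(1)$ if $\ell=L$. Including the preparation of the values in (1), each triple of $\tau^\ell$ costs $\tilde O(n^{d+1})$ if $\ell<L$, and $\tilde O(n^d)$ if $\ell=L$. Summing over the layers gives both time bounds.

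If $\pi=\rho$ is CPWL, the map (1) preserves affine polynomials and its partitions are semilinear. If $L=1$, then $\tau^L=\tau^1$. This proves the last assertion. ∎

### A.4. Proof of Proposition 2

Let $C\subset\mathbb R^d$ be the set and $f$ the polynomial. Below, $K$, $K'$ and $K_0$ denote effectively computable bounds of size $\tilde O(1)$.

*(i) A tower of polynomials.* Let $Q_d$ be the product of the nonzero polynomials defining $C$. For $r=d,\dots,1$, proceed as follows.

Apply a shear $x_i\mapsto x_i+c_ix_r$, $i<r$, with integers $0\le c_i\le\deg Q_r$, so that the leading coefficient of $Q_r$ in $x_r$ is constant. Such integers exist because the top homogeneous part of $Q_r$ cannot vanish at all the points $(c,1)$. Normalise $Q_r$ to be monic. The shear is applied to all data; it preserves volume and the previous steps.

Let $\xi_1,\xi_2,\dots$ be the roots of $Q_r$ in $x_r$. Let $R_r$ be the squarefree part of
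$$\prod_{i,j}\Big(x_r-\frac{\xi_i+\xi_j}2\Big).$$
Up to a constant, this product is a resultant, so $R_r\in\mathbb Q[x_1,\dots,x_r]$ is small and monic in $x_r$. Let $Q_{r-1}\ne0$ be its discriminant in $x_r$, taken to be $1$ if $R_r$ is constant. The roots of $R_r$ include those of $Q_r$ and, over real points, their real parts.

*(ii) Cells.* The cells of level $r$ are the open bands cut by the real roots of $R_r$ over the cells of level $r-1$. Over such a base cell $Q_{r-1}\ne0$, so these roots are simple, analytic and constant in number. There are $\tilde O(1)$ cells of level $d$, and they cover $\mathbb R^d$ up to a null set. Since $Q_d$ does not vanish on them, each lies inside or outside $C$.

A cell inside $C$ is bounded, so at each level it lies between two consecutive real roots $a_r<b_r$. Parametrise it by $\phi:\,]0,1[^d\to\mathbb R^d$, where
$$\phi_r(t)=a_r+t_r(b_r-a_r)$$
and $a_r,b_r$ are evaluated at $(\phi_1,\dots,\phi_{r-1})$. We have to integrate $F=(f\circ\phi)\prod_r(b_r-a_r)$. Cauchy's root bound gives $|F|\le2^{K_0}$. We may therefore restrict the integral to $[\eta,1-\eta]^d$, for some $\eta$ with $\log(1/\eta)=\tilde O(1)$.

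*(iii) Holomorphic extension.* We claim that there is $\theta$ with $1/\theta=\tilde O(1)$ such that, for every $t\in[\eta,1-\eta]^d$, the functions $\phi_r,a_r,b_r$ extend holomorphically, with modulus at most $2^K$, to the polydisc
$$|z_i-t_i|<\theta\min(t_i,1-t_i).$$
We prove this by induction on $r$, together with the following assertion: $Q_r\circ\phi$ has no zero on the polydisc and has modulus at least $2^{-K}$ at its centre. For $r=0$, $Q_0$ is a small nonzero constant.

Assume the claim for $r-1$. The roots $\zeta_i$ of $R_r$ over $\phi_{<r}(z)$ are then distinct holomorphic functions on the polydisc, bounded by $2^{K'}$. The product of their squared differences is a small nonzero multiple of $Q_{r-1}\circ\phi$. After enlarging $K'$, each difference thus has modulus at least $2^{-K'}$ at the centre. The function
$$\log\frac{(\zeta_i-\zeta_j)(z)}{(\zeta_i-\zeta_j)(t)}$$
is holomorphic, vanishes at the centre, and has real part at most $2K'+1$. Apply the Borel–Carathéodory inequality on complex lines through the centre. After dividing $\theta$ by $O(K')$, every difference of roots stays within relative distance $1/100$ of its central value. We also take $\theta\le1/100$.

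Let $\xi$ be a root of $Q_r$, so that $\xi$ is one of the $\zeta_i$. At the centre, $\operatorname{Re}\xi$ is a real root of $R_r$, hence lies outside $]a_r,b_r[$. If $\operatorname{Re}\xi\le a_r$, write
$$\phi_r-\xi=z_r(b_r-a_r)+(a_r-\xi).$$
At the centre, the first term is positive and the second has nonnegative real part. The modulus of their sum is therefore at least $1/\sqrt2$ times the sum of their moduli. On the polydisc each term changes by a relative amount below $3/100$, so the sum does not vanish. At the centre its modulus is at least $\eta2^{-K'}$.

If $\operatorname{Re}\xi\ge b_r$, the same argument applies to $\xi-\phi_r=(1-z_r)(b_r-a_r)+(\xi-b_r)$. Multiplying over the roots of $Q_r$ completes the induction.

*(iv) Quadrature.* Divide $[\eta,1-\eta]$ into $O(\theta^{-1}\log(1/\eta))$ intervals, each of length at most $\theta\min(t,1-t)/10$ at its centre $t$. On each product of these intervals, step (iii) and Cauchy's estimates show that the tensor Gaussian rule with $m$ nodes per direction has error at most $2^{\tilde O(1)-m}$. Thus $\tilde O(1)$ nodes suffice in total.

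At each node, the roots involved are separated by $2^{-\tilde O(1)}$. Hence $\phi$ and $F$ can be evaluated by $d$ successive univariate root approximations with $\tilde O(1)$ digits. Finally, $|Q_d|\ge2^{-K}$ at $\phi(\frac12,\dots,\frac12)$ for every bounded cell. A nearby small rational point therefore decides whether the cell lies in $C$. ∎

### A.5. Proof of Theorem 1

By Lemma 1, we may replace $Du(x)$ by $(DP_x)(x)$. This changes either functional by at most $2^{O(B)-\min(p,1)M}$. All integrals below are rounded to dyadic numbers, with $O(\log n)+\tilde O(1)$ extra digits to absorb their number.

*(i) The full signed mesh.* Identity (2) for $\ell=L+1$ reduces the functionals to $\tilde O(n^{dL})$ integrals $\int_Cf$ or $\int_C|f|^p$, where $f=G(\cdot,D\mathbf q)$ is small. If $p=a/b$, the second integral is the volume of the small bounded set
$$\{(x,t):x\in C,\ t>0,\ t^{2b}<f(x)^{2a}\}.$$
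Proposition 2 gives (b), and also (a) when $k\ge d$.

*(ii) Skipping the last layer.* Use (2) for $\ell=L$ and fix a triple $(\sigma,C,\mathbf q)$. Since $\pi=\pi_0+\sum_{r\ge1}(\pi_r-\pi_{r-1})\mathbf 1_{]t_r,\infty[}$, we have
$$T_x^L(\mathbf q)=\sum_{i=1}^N\mathbf 1_{\{h_i(x)>0\}}\,f_i,\qquad N=\tilde O(n).\tag{4}$$
Here the $f_i$ are small polynomials, and each $h_i$ is $1$ or some $q_j-t_r$. Expanding $G$ gives $\tilde O(n^k)$ integrals of small polynomials over sets $C\cap\{h_{i_1}>0,\dots,h_{i_k}>0\}$. Proposition 2 and a sum over $\tau^L$ give (a) when $k\le d$.

*(iii) Facets.* Parametrise a facet by a rational affine map $\chi$ on $\mathbb R^{d-1}$, and choose a rational inward vector $w$. Keep the polynomials in $d$ variables, but select in (1) the interval containing $q_j(\chi(y)+tw)$ for all sufficiently small $t>0$.

These selections are simple functions of $y$, and they are semilinear when $q_j$ is affine. For almost every $y$, the resulting polynomial gives the inner trace of $Du$ within $2^{-M}$. The arguments above then apply in the variable $y$. The surface element is a constant. ∎

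### A.6. Proof of Proposition 3

Map $\Delta$ to the standard simplex, with vertices $v_0,\dots,v_d$. After a positive scaling, describe each affine function by its integer values at the vertices, and discard zero functions. We write $a$ for these values when the function is the first of a pair, and $a'$ when it is the second. Let $W(a,a')$ be the part of the simplex where both functions are nonnegative, and put
$$E_{rs}=a_ra_s'-a_sa_r'.$$

*(i) General position.* For an integer $K>d+1$, replace $a$ by $Ka+(1,\dots,1)$ and $a'$ by $Ka'+(1,2,\dots,d+1)$. A half-space changes only where its original function has modulus at most $(d+1)/K$. This set has measure $O(1/K)$ in the simplex, because the vertex values are integers and not all zero. So $\log K=\tilde O(1)$ suffices for the required accuracy.

Modulo $K$ we now have $a_r\equiv1$, $a_r'\equiv r+1$ and $E_{rs}\equiv s-r$. Hence none of the *basic quantities* $a_r$, $a_r'$ and $E_{rs}$ ($r\ne s$) vanishes.

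*(ii) Blocks.* For $r<s$, let $y=a_r/a_s$ and $y'=a_r'/a_s'$, so that $E_{rs}=a_sa_s'(y-y')$. There is a unique pair of dyadic intervals $I\ni y$ and $I'\ni y'$ of equal length that are neither equal nor adjacent, while their parents are adjacent. On $I\times I'$, the difference $y-y'$ has constant sign and modulus between $|I|$ and $4|I|$. Only $\tilde O(1)$ lengths can occur, and each interval has at most three partners.

Label the pair $(a,a')$ by these intervals, for all $r<s$, and by the signs and binary lengths of all $a_r$ and $a_r'$. The pairs with a given label form a Cartesian product of two index sets, which we call a block. Each $a$, and each $a'$, is compatible with $\tilde O(1)$ labels. Listing and sorting these labels produces all the blocks in time $\tilde O(N)$, and their index sets have total size $\tilde O(N)$.

On a block, each basic quantity has constant sign and varies by a factor at most $16$.

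*(iii) Vertices.* At least $d$ constraints are active at a vertex of $W$, so it lies on a face of the simplex of dimension at most two. There are three possibilities.

- The point $v_r$ is a vertex when $a_r,a_r'>0$.
- The point $(a_rv_s-a_sv_r)/(a_r-a_s)$ is a vertex when $a_r>0>a_s$ and $E_{rs}>0$. The same holds with $a$ and $a'$ exchanged.
- The point $(E_{st}v_r+E_{tr}v_s+E_{rs}v_t)/(E_{st}+E_{tr}+E_{rs})$ is a vertex when its three coefficients have the same sign.

By step (i), exactly $d$ constraints are active at each vertex. So $W$ is empty or a simple $d$-polytope, and its labelled face structure is constant on a block.

Each denominator above is a sum of terms of one sign, each of which is a basic quantity up to sign. It therefore also has constant sign on a block and varies by a factor at most $16$.

*(iv) Moments.* Take a vertex $x_0$ and an ordering $c_1,\dots,c_d$ of the affine constraints active at $x_0$. Let $x_r$ be the mean of the vertices at which $c_{r+1},\dots,c_d$ vanish. The simplices $[x_0,\dots,x_d]$ form the barycentric subdivision of $W$.

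The matrix $(\nabla c_i\cdot(x_r-x_0))_{i,r}$ is triangular with positive diagonal. The orientation of the simplex is thus the sign of $\det(\nabla c_i)$. This determinant is the denominator of $x_0$ in step (iii), or $1$ in the first case, up to a sign that depends only on the labels. Orientations are therefore constant on a block.

It follows that, on a block, $\int_Wx^\alpha dx$ is one fixed polynomial of degree at most $|\alpha|+d$ in the vertex coordinates. For $|\alpha|=\tilde O(1)$, this polynomial can be built in time $\tilde O(1)$.

*(v) Separation of variables.* Let $S$ be a denominator and $S_0$ its value at one pair of the block. Then
$$\frac1S=\frac1{16S_0}\sum_{m\ge0}\Big(1-\frac S{16S_0}\Big)^m,$$
and the ratio of this series lies in $[0,255/256]$. Truncate it after $\tilde O(1)$ terms, substitute in step (iv), and round the coefficients to dyadic numbers. Each required moment is then approximated, uniformly on the block, by a small polynomial in $(a,a')$.

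Expand these polynomials and the $f_i,f_j'$ in monomials. The sum over a block becomes a combination of $\tilde O(1)$ products of a sum over $i$ and a sum over $j$. By step (ii), the total cost is $\tilde O(N)$. ∎

### A.7. Proof of Theorem 2

By Proposition 1, the cells of $\tau^L$ are semilinear and the $h_i$ in (4) are affine. Pad each monomial of $G$ with factors $1$, so that it has $k$ factors. Expand $k-2$ of them by (4), which gives $\tilde O(n^{k-2})$ terms.

Each term is supported on a small bounded semilinear set, which can be triangulated in time $\tilde O(1)$. On each simplex, the two remaining factors give a sum of the form treated in Proposition 3. A cell thus costs $\tilde O(n^{k-1})$, and we sum over $\tau^L$. Facets are handled as in A.5(iii). ∎

### A.8. Proof of Proposition 4

Freeze the indices $r_j$ at their values for the given parameters, and regard the coefficients of all polynomials as polynomials in variable parameters $\vartheta'$. Let $\widehat{\mathcal J}(\vartheta')$ be the resulting integral. By Lemma 1, $\nabla\widehat{\mathcal J}(\vartheta)$ approximates $\nabla_\vartheta\mathcal J$ to the required accuracy.

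Lemma 2 holds in any abelian group, and its cells and sequence of operations depend only on the partitions. The signed meshes built at $\vartheta$ therefore represent $\widehat{\mathcal J}(\vartheta')$ for every $\vartheta'$. Compute the moments of the sets involved, or their approximations from A.6(v), and treat them as constants.

What remains is a circuit of additions and multiplications in $\vartheta'$, of the size stated in the theorems. It has a bounded number of stages. Each stage consists of copies and running sums, or of independent compositions, products and derivatives of small polynomials. Each stage therefore has a Jacobian of norm $2^{\tilde O(1)}$, and dyadic constants with $\tilde O(1)$ correct digits suffice for the gradient.

Reverse differentiation [25] returns all partial derivatives with a constant factor more arithmetic operations. By the stage structure, all numbers that occur have $\tilde O(1)$ digits. ∎

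### A.9. Proof of Lemma 3

Choose $\delta'\in\,]0,1[$ with $(1+\delta')/(1-\delta')\le1+\delta$. Choose distinct primes $p_1,\dots,p_\kappa$ with $\sum_l1/p_l\le\delta'$, and let $S$ be their product. Choose an integer $b\ge1$ with $\lceil\log_2E\rceil\le\delta'b$, and put $Q=2^{b+\lceil\log_2E\rceil}$. Let $t$ be the least integer with
$$(E+e)\,b\,((1-\delta')t-\kappa)\ge N,$$
and set $m=Q^t$. The bounds on $m$ follow.

*(i) Storage.* Write each $i_r$ in base $Q$, with positions $0,\dots,t-1$. A position is *blank* if it is divisible by some $p_l$. At least $(1-\delta')t-\kappa$ positions are not blank. Call $i_r$ *valid* if all its figures are below $2^b$ and those in blank positions are zero.

Each nonblank figure stores up to $b$ Boolean variables. If $e=1$, at most $bt\le\log_2m$ further variables remain, and we let $j$ run through their assignments, with repetitions if needed. In both cases all $N$ variables are stored.

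*(ii) Reading a clause.* Let $\mathcal F$ consist of the coordinates $i_r$ and the forms
$$\lambda_\mu(i)=\sum_{r=1}^EQ^{\mu_r}i_r,\qquad\mu\in\{0,\dots,S-1\}^E.$$
Consider a clause. Suppose that the $l$-th of its variables stored in $i$ lies in position $w_l$ of $i_{r_l}$. By the Chinese remainder theorem, there is $\mu$ such that for each $l$,
$$\mu_{r_l}\equiv0,\qquad\mu_r\equiv w_l\quad(r\ne r_l)\pmod{p_l}.$$
If all $i_r$ are valid, the sum $\lambda_\mu(i)$ has no carries, because $E(2^b-1)<Q$. Its figure in position $w_l+\mu_{r_l}$ receives from $i_r$ the figure in position $w_l+\mu_{r_l}-\mu_r$. For $r\ne r_l$ this position is divisible by $p_l$, so it contributes zero. All the variables of the clause that are stored in $i$ can therefore be read from the single integer $\lambda_\mu(i)$.

*(iii) Tables.* Start from zero tables. Add $1$ to the table of $i_r$ at each invalid value. For each clause, add $1$ to $A_{\lambda_\mu,j}$ at each value for which the bits read as in step (ii), together with $j$, falsify the clause. There are $N^{O(1)}$ distinct clauses, which gives the bounds on the entries and the time. The sum of the tables vanishes exactly when all $i_r$ are valid and the encoded assignment satisfies the formula. ∎

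### A.10. Proof of Theorem 3

Take $e=1$ for (a) and $e=0$ for (b). Put $J=L-e\ge1$ and $E=dJ$, so that the exponent to be proved is $E+e$. Apply Lemma 3 to a given formula.

*(i) An ideal network.* We first use identity units and threshold units $H=\mathbf 1_{]0,\infty[}$. For $1\le a\le d$, let
$$y_{a,1}=mx_a,\qquad i_{a,\ell}=\sum_{r=1}^{m-1}H(y_{a,\ell}-r),\qquad y_{a,\ell+1}=m(y_{a,\ell}-i_{a,\ell}).$$
For almost every $x$, the $i_{a,\ell}$ with $\ell\le J$ are the first $J$ base-$m$ digits of the coordinates. They form the vector $i$ of Lemma 3. After $J-1$ layers of width $O(m)$, the numbers $y_{a,J}$ and all digits with $\ell<J$ are affine functions of the outputs.

Let $\tilde\lambda$ be the value of $\lambda\in\mathcal F$ with $y_{a,J}$ in place of $i_{a,J}$. Let $c$ bound the coefficient sums of the forms, and choose a power of two $\eta<1/(2c)$. Let $U(x)$ be the number of indices $a$ for which the fractional part of $y_{a,J}$ exceeds $\eta$. If $U(x)=0$, the nearest integer $[\tilde\lambda]$ equals $\lambda(i)$.

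Layer $J$ consists of the $O(m)$ units
$$H(\tilde\lambda-r+\tfrac12),\qquad H(y_{a,J}-r),\qquad H(y_{a,J}-r-\eta),\qquad 0\le r\le cm.$$
Extend the tables by zero where necessary. The nonnegative integers
$$Z_j(x)=U(x)+\sum_{\lambda\in\mathcal F}A_{\lambda,j}([\tilde\lambda])$$
are then, almost everywhere, affine functions of the outputs of this layer. If the formula is unsatisfiable, all $Z_j\ge1$ almost everywhere. Otherwise, some $Z_j$ vanishes on a box of volume $\omega=(\eta m^{-J})^d$.

For (a), add a last hidden layer and set $v=\sum_jH(\frac12-Z_j)$. Then $\int_\Omega v$ is $0$ in the first case and at least $\omega$ in the second.

For (b) there is a single $Z$, and we use the two networks $v=Z$ and $v=Z-1$. They decide satisfiability because
$$\int_\Omega|Z-1|-\int_\Omega|Z|+1=2\,|\{Z=0\}|.$$

*(ii) Emulation.* Let $K$ be a power of two. For $\mathrm{ReLU}$ and $\mathrm{ReLU}_\varepsilon$, replace the identity by $\rho(t)-\rho(-t)$ and $H$ by $\rho(Kt+1)-\rho(Kt)$. For $\tanh$, use $K\tanh(t/K)$ and $\frac12(1+\tanh Kt)$.

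Given $\Lambda\ge2$, a choice $K=\Lambda^{O(1)}$ makes the first error at most $1/\Lambda$ for $|t|\le\Lambda$, and the second at most $1/\Lambda$ for $|t|\ge1/\Lambda$. The substitutes for $H$ take values in $[0,1]$. The result is a network $u$ with $L$ hidden layers of width $O(m)$.

The argument of each ideal threshold is either always a half-integer, or piecewise affine in some $x_a$ with slope at least $1$ and at most $m^J$ pieces. The set where some argument has modulus below $\zeta<\frac12$ thus has measure at most $m^{O(1)}\zeta$.

Outside this set, induction on the layers bounds all errors by $m^{O(1)}/\Lambda$, provided that $\Lambda\zeta$ exceeds a fixed power of $m$. Inside it, $u$ and $v$ are bounded by $m^{O(1)}$, since the last hidden layer contains only thresholds. Taking $1/\zeta$ and $\Lambda$ to be suitable powers of $m$ gives $\|u-v\|_{L^1(\Omega)}\le\omega/10$. All parameters are dyadic with $O(\log m)$ digits, so $B=O(\log m)$ suffices to decide satisfiability.

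*(iii) Running time.* We may assume $\gamma\le1$. Writing the networks takes time $m^{\min(L,2)}N^{O(1)}$, and the hypotheses give $\min(L,2)\le E+e-1$. An algorithm with exponent $E+e-\gamma$ would therefore decide the formula in time
$$2^{(1+\delta)(1-\gamma/(E+e))N}N^{O(1)}.$$
For small $\delta$, the coefficient of $N$ in the exponent is below one and independent of $\kappa$. This contradicts SETH.

*(iv) The Poisson losses.* For $f=1$, we have $\mathcal E(-u)-\mathcal E(u)=2\int_\Omega u$. For $f=x_1^2/2$, Green's formula gives
$$\tfrac12\big(\mathcal R(u)-\mathcal R(-u)\big)=\int_\Omega f\Delta u=\int_\Omega u+\int_\Gamma(f\,\partial_\nu u-u\,\partial_\nu f).$$
The boundary term can be computed with exponent $\max(2,(d-1)(L-1)+1)\le d(L-1)$, by Theorem 1 or by point evaluation when $d=1$. A faster algorithm for either loss would thus give one for $\int_\Omega u$. ∎
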